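# The Leading Constant in Online Set Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online *Set Aggregation Problem*, requests arrive over time, reveal their waiting cost functions on arrival, and are serviced in sets priced by an arbitrary monotone function. We determine the optimal competitive ratio asymptotically, including its leading constant, when computation is unrestricted. For $N$ requests we give a deterministic $(\lceil\log_2 N\rceil+5)$-competitive algorithm. We show that no randomized algorithm does better than $\log_2 N-O(\log\log N)$, even for deadlines. For any number of requests from a known universe of $n$ types, we show that the optimal ratio lies between $\log_2 n-O(\log\log n)$ and $\log_2 n+O(\sqrt{\log n})$.

**Keywords:** online algorithms, competitive analysis, set aggregation, set cover with delay

## 1 Introduction

**Problem Statement:** We study the Set Aggregation Problem of Carrasco, Pruhs, Stein and Verschae [1]. The input is a finite set of $N$ requests. A request $\rho$ appears at its release time $r_\rho$, and at that moment the algorithm learns its waiting cost function $w_\rho:[r_\rho,\infty)\to[0,\infty]$. This function is finite at $r_\rho$, non-decreasing and left continuous, and it tends to infinity.

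At any time $t$, having seen the releases at $t$, the algorithm may service a set $S$ of released requests for a price $C(S)$. A request first serviced at time $t$ also costs $w_\rho(t)$. All requests must be serviced, and the goal is to minimize the total cost. In the *deadline version*, $w_\rho$ is zero up to and including a deadline, and infinite afterwards.

The function $C$ is finite and monotone, with $C(\emptyset)=0$. Several sets may be serviced at one instant, so we may replace $C(S)$ by the cost of the cheapest partition of $S$. We therefore assume that $C$ is also subadditive. We write $c_\rho=C(\{\rho\})$ and $\lg=\log_2$.

An instance has *$n$ types* if each request has a type from a universe of size $n$, and $C(S)$ depends only on the set of types in $S$. A type may be requested any number of times. More generally, we say that $C$ has *width at most $\Delta$* if
$$C(S)\le \Delta\cdot\max_{\rho\in S}c_\rho\qquad\text{for every nonempty }S.$$
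By subadditivity, an instance with $n$ types has width at most $n$.

An algorithm is $\alpha$-competitive if its expected cost on every input is at most $\alpha$ times the offline optimum OPT. The adversary is oblivious, and running time is not restricted.

**Most Relevant Background:** Carrasco et al. [1] gave the deterministic $O(\log N)$-competitive algorithm RetrospectiveCover and stated a randomized lower bound of $\Omega(\log N)$.¹ They asked for the optimal ratio as a function of the size $n$ of the universe. The framework of Azar and Touitou [3] gives an upper bound of $O(\log n)$; see [5] for this formulation. Azar, Chiplunkar, Kutten and Touitou [2] proved a lower bound of $\Omega(\sqrt{\log n})$, which Touitou [4] raised to $\Omega(\log n/\log\log n)$. None of these results identifies a leading constant.

> ¹ We do not use that lower bound. Its proof lets each request support only one serviced set, and this is no longer so once the cost function is replaced by its monotone closure. Two unit-cost services per leaf then appear to finish every node of that instance in the first half of its lifetime. Theorem 1 shows that the stated bound is nevertheless correct for monotone costs.

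**Our Results:** Bounds that hold up to a constant factor leave two questions open.

- What is the constant in front of the logarithm?
- Does it drop if the algorithm is randomized, or if all waiting costs are deadlines?

We show that the constant is exactly 1 for the binary logarithm, in terms of both $N$ and $n$, and that it does not drop.

| Parameter | Lower bound (randomized, deadlines) | Upper bound (deterministic, general waiting costs) |
|---|---|---|
| at most $N$ requests | $\lg N-11\lg\lg N-7$ | $\lceil\lg N\rceil+5$ |
| at most $n$ types | $\lg n-11\lg\lg n-7$ | $\lg n+10\sqrt{\lg n}+31$ |

The lower bounds (Theorem 1) hold for $N,n\ge2^{16}$, for a suitable cost function that the algorithm knows in advance. The first upper bound (Theorem 2) needs no knowledge of $N$. The second (Theorem 3) needs to know $n$, and holds with any known width bound $\Delta\ge2$ in place of $n$. Both algorithms evaluate $C$ only on released requests.

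The lower bound instance is a graph on the time axis. About $\lg n$ edges, of geometrically increasing lengths, enter a typical vertex. An edge is a group of requests that are released at its tail and due at its head. A random secret decides which of them the offline schedule services at the tail, and that schedule pays 1 per vertex.

The secret of an edge is disclosed halfway along the edge, through the types of the requests on shorter edges. This timing ensures that a unit of online cost, spent at either endpoint, completes essentially one edge. Short polynomial fingerprints of the secrets keep the universe small enough to preserve the leading constant.

Our algorithm, CarryCover, records evidence of offline cost in a binary counter. When a carry stops at position $h$, the algorithm spends $2^{h+1}$ on recent requests, to control their waiting cost for as long as possible. Each position of the counter then costs about one copy of OPT, and only about $\lg N$ positions matter. For the bound in terms of types, we cut the counter into blocks and let each block see only requests of suitable cost.

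Several ingredients come from earlier work. Acting when a lower bound doubles, and looking ahead to its next doubling, is the idea of RetrospectiveCover [1]. Budgeted look-ahead by a prize-collecting problem, and servicing very cheap items outright, are from [3]. The carry rule is that of the logarithmic method of Bentley and Saxe [7]. Letting later requests decide which earlier ones aggregate goes back to [1, 2]. Sets that omit one hidden group appear in [6] for a different objective, and polynomial fingerprinting is standard. Our contribution is a construction and an analysis in which no constant factor is lost.

**Further Background:** With one type and linear waiting costs, the problem is TCP acknowledgment. There randomization does help, lowering the optimal ratio from 2 [8] to $e/(e-1)$ [9]. When $C$ is the cost of a rooted subtree, the problem is multi-level aggregation [10]. On trees of depth $D$, it has $O(D)$-competitive algorithms for deadlines [11] and for general delays [12]. If waiting costs are revealed only as they accrue, a deterministic ratio of $O(\sqrt{n\log n})$ is achievable for general $C$ [13, 5].

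## 2 The Lower Bound

We construct a random instance of the deadline version. It is also an instance of unweighted set cover with deadlines.

**Instance Construction.** Fix an integer $L\ge2$, a prime $p$ with $L^3\le p\le2L^3$, and $T=L2^L$. The *sites* are the times $1,\dots,2^L+T-1$. For each of the $T$ sites $v\ge2^L$ and each $j\in\{1,\dots,L\}$ there is an *edge* $e=(v,j)$, with
$$\operatorname{head}(e)=v,\qquad \operatorname{tail}(e)=v-2^j+1 .$$
There are $TL$ edges, and each site is the tail of at most $L$ of them. The types are the tuples $(e,a,x,y)$, where $e$ is an edge and $a,x,y\in\mathbb F_p$.

A *labeling* $g$ assigns an element of $\mathbb F_p$ to each edge. The *fingerprint* of $e=(v,j)$ under $g$ is the polynomial
$$f^g_e(z)=\sum_{i=j+1}^{L} g(v,i)\,z^{\,i-j-1}.$$
Its coefficients are the labels of the longer edges with the same head. For each site $s$ and labeling $g$, define
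$$
\begin{aligned}
A(s,g)={}&\{(e,a,x,y):\operatorname{head}(e)=s,\ a\ne g(e),\ y=f^g_e(x)\}\\
&\cup\{(e,a,x,y):\operatorname{tail}(e)=s,\ a=g(e)\}.
\end{aligned}
$$
Every type belongs to one of these sets. Let $C(S)$ be the least number of them needed to cover the types in $S$. This function is monotone and subadditive, and it is given to the algorithm in advance.

**Adversarial Strategy.** The adversary draws a uniformly random labeling $\kappa$. For each edge $e$, it releases at time $\operatorname{tail}(e)$ one request of each type
$$(e,a,x,f^\kappa_e(x)),\qquad a,x\in\mathbb F_p,$$
with deadline $\operatorname{head}(e)$. The $p$ requests with $a=\kappa(e)$ are called *special*. No type is requested twice.

For $e=(v,j)$, define the *disclosure time* $\delta(e)=v-2^{j-1}+1$. We use two facts about it.

- **(D1)** The input strictly before time $\delta(e)$ does not depend on $\kappa(e)$. Indeed, $\kappa(e)$ affects the input only through the fingerprints of the edges $(v,i)$ with $i<j$, and their tails are at least $\delta(e)$.
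- **(D2)** For the edges with a common tail $s$, the intervals $[\delta(e),\operatorname{head}(e)]$ are pairwise disjoint and lie strictly after $s$. Indeed, they are the intervals $[s+2^{j-1},\,s+2^j-1]$ for distinct values $j\ge1$.

**Competitiveness Analysis.** An offline schedule can service, at each site $s$, the pending requests with types in $A(s,\kappa)$. The special requests of an edge are then serviced at its tail, and its other requests at its head. Hence, for every $\kappa$,
$$\mathrm{OPT}\le T+2^L=T(1+1/L).\tag{1}$$

Now fix a deterministic online algorithm that meets all deadlines. Fix also a minimum cover for every set of types. A service of $S$ at time $t$ then consists of $C(S)$ *purchases* $(s,g,t)$, one for each set $A(s,g)$ in the cover. The cost of the algorithm is the number $M$ of purchases.

A purchase $(s,g,t)$ *hits* a request if its type is in $A(s,g)$ and $t$ lies between its release time and its deadline, inclusive. Every request must be hit. The purchase is *lucky for $e$* if $\operatorname{tail}(e)=s$, $t<\delta(e)$ and $g(e)=\kappa(e)$.

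**Lemma 1.** *A purchase that is lucky for exactly $z$ edges hits at most $p+L^2+pz$ special requests.*

*Proof.* Let the purchase be $(s,g,t)$. It hits requests only on edges with head or tail $s$. On an edge $e$ with tail $s$ and $t<\delta(e)$, it hits a special request only if it is lucky for $e$. These edges contribute at most $pz$. We show that the other edges contribute at most $p+L^2$.

Suppose $t>s$. The edges with head $s$ have expired. By (D2), at most one edge with tail $s$ satisfies $\delta(e)\le t\le\operatorname{head}(e)$, and it contributes at most $p$.

Suppose $t\le s$. Every edge with tail $s$ has $t<\delta(e)$, so only the edges $e=(s,j)$ remain. The special request $(e,\kappa(e),x,f^\kappa_e(x))$ is hit only if
$$g(e)\ne\kappa(e)\quad\text{and}\quad f^g_e(x)=f^\kappa_e(x).$$
Let $j^*$ be the largest index with $g(s,j^*)\ne\kappa(s,j^*)$. If there is no such index, no special request on these edges is hit. Otherwise, the edges with $j>j^*$ contribute nothing, and the edge with $j=j^*$ contributes at most $p$. For $j<j^*$, the two fingerprints differ in the coefficient of degree $j^*-j-1$. Both have degree less than $L$, so they agree at fewer than $L$ points. These edges contribute at most $L^2$ in total. ∎

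**Lemma 2.** *Let $Z$ be the number of pairs consisting of a purchase and an edge for which it is lucky. Then $\mathbb E[Z]\le (L/p)\,\mathbb E[M]$.*

*Proof.* Let $M_s$ be the number of purchases whose first coordinate is $s$. Fix an edge $e$ and condition on the labels of all other edges. By (D1), this determines all purchases made before $\delta(e)$, while $\kappa(e)$ remains uniform. Each such purchase with first coordinate $\operatorname{tail}(e)$ is lucky for $e$ with probability $1/p$. So the expected number of purchases lucky for $e$ is at most $\mathbb E[M_{\operatorname{tail}(e)}]/p$. Summing over $e$ counts each $M_s$ at most $L$ times. ∎

There are $TLp$ special requests. Lemmas 1 and 2, together with $p\ge L^3$, give
$$TLp\le(p+L^2+L)\,\mathbb E[M]\le p\,(1+2/L)\,\mathbb E[M].$$
By averaging over its random bits, the same inequality holds for a randomized algorithm. By (1), there is then a labeling $\kappa$ on which the ratio of its expected cost to OPT is at least
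$$\frac{L}{(1+2/L)(1+1/L)}\ge L-3 .$$

The number of types is $TLp^3\le2^{L+3}L^{11}$. Given $n\ge2^{16}$, let $L\ge2$ be the largest integer with $2^{L+3}L^{11}\le n$. Then $L+1\le\lg n$ and $n<2^{L+4}(L+1)^{11}$, so $L>\lg n-11\lg\lg n-4$. We have proved the following.

**Theorem 1.** *For every $n\ge2^{16}$ there is a monotone subadditive cost function on at most $n$ types for which every randomized online algorithm has competitive ratio at least $\lg n-11\lg\lg n-7$. This holds in the deadline version, with the cost function known in advance, and on inputs with at most $n$ requests.*

## 3 The Upper Bound

Subsection 3.1 discretizes the waiting costs and defines the quantity that guides the algorithm. Subsection 3.2 presents the algorithm, which has one mode for each of our two bounds. Subsection 3.3 analyzes both modes.

### 3.1 Lower Bound on the Optimal Solution

**Definition 1.** An instance is in *penalty form* if every request $\rho$ has $c_\rho>0$ and its waiting cost is given by a finite list of *penalties*. A penalty has a positive value and a due time $\tau\ge r_\rho$, and is paid unless $\rho$ is serviced at or before $\tau$. One penalty of each request is infinite. We write $\pi_\rho(t)$ for the total value of the penalties of $\rho$ due at or before $t$.

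**Lemma 3.** *Any instance can be converted online to penalty form, with the same service costs and no additional requests, so that the following holds. A schedule within a factor $\alpha$ of optimal for the converted instance yields, online, a schedule within a factor $\alpha+1$ of optimal for the original instance.*

From now on we consider a nonempty instance in penalty form, and OPT denotes its optimum. Note that $\mathrm{OPT}\ge\max_\rho c_\rho>0$.

**Definition 2.** For a set $Q$ of requests and a time $t$, let
$$\mathrm{LB}(Q,t)=\min_{S\subseteq Q}\Big(C(S)+\sum_{\rho\in Q\setminus S}\pi_\rho(t)\Big).$$

Once $Q$ has been released, the algorithm can evaluate $\mathrm{LB}(Q,t)$ for every $t$, including future times. Unlike the lower bound in [1], it involves no optimization over schedules. When the only penalties are deadlines, it is a single value of $C$.

**Lemma 4.** *(a) If $Q\subseteq Q'$, then $\mathrm{LB}(Q,t)\le\mathrm{LB}(Q',t)$.*

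*(b) Suppose that all requests in $Q$ are released in $(s,t]$. In any schedule, the services in $(s,t]$ that meet $Q$, together with the paid penalties of $Q$ due in $(s,t]$, cost at least $\mathrm{LB}(Q,t)$.*

Lemmas 3 and 4 are proved in Section A.

### 3.2 Algorithm Design

A *level* is an integer, possibly negative. The levels are partitioned into *blocks*, and each level sees certain requests. There are two modes.

- In *plain mode*, all levels form one block, and every request is *visible* at every level. No request is cheap or expensive.
- In *block mode*, the algorithm knows a width bound $\Delta\ge2$. Put $\lambda=\lg\Delta$, $k=\lceil\sqrt\lambda\rceil$ and $u_b=2^{bk}$ for $b\in\mathbb Z$. Block $b$ consists of the levels $bk,\dots,bk+k-1$. At these levels, a request $\rho$ is *cheap* if $c_\rho\le u_b/\Delta$, *expensive* if $c_\rho>u_{b+1}$, and *visible* otherwise.

A *step* is a release time or a due time, whether or not the request concerned is still pending. There are finitely many steps. The algorithm acts only at steps, after the releases and before the penalties are charged. It gives each step $t$ a *rank* $h(t)\in\mathbb Z\cup\{-\infty\}$.

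For a step $t$ and a level $\ell$, let $s_\ell(t)$ be the last step strictly before $t$ of rank at least $\ell$, or $-\infty$ if there is none. Let $Q_\ell(t)$ be the set of requests, serviced or not, that are visible at level $\ell$ and released in $(s_\ell(t),t]$. At step $t$, level $\ell$ is

- *violated* if $\mathrm{LB}(Q_\ell(t),t)>2^\ell$;
- *occupied* if $s_\ell(t)$ is a step of rank exactly $\ell$.

The occupied levels play the role of the 1-bits of the counter.

```
CarryCover(t)
1  if no level is violated then h(t) = −∞; return
2  h = the highest violated level
3  while level h is occupied and h+1 is in the same block as h
       do h = h+1
4  h(t) = h;  Q = Q_{h+1}(t)
5  d = the latest time with LB(Q,d) ≤ 2^{h+1}, among t and
       the due times after t of the penalties of Q
6  service the pending requests of a set S that attains LB(Q,d)
7  service all pending requests that are cheap at level h+1
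```

Line 2 is well defined because $\mathrm{LB}(Q_\ell(t),t)$ never exceeds the cost of servicing all released requests. The loop ends because only finitely many levels are occupied. In line 5, level $h+1$ is not violated, so $t$ itself is a candidate for $d$.

### 3.3 Algorithm Analysis

We call $2^{h(t)+1}$ the *budget* of step $t$, with $2^{-\infty}=0$. We first bound the cost of the algorithm in terms of the budgets, and then bound the budgets in terms of OPT. The resulting bounds are finite, so no infinite penalty is paid and every request is serviced.

Consider a penalty of a request $\rho$, due at $\tau$, that the algorithm pays. Let $h$ be the largest rank of a step in $[r_\rho,\tau]$. We call the penalty *stray* if $h=-\infty$ or if $\rho$ is expensive at level $h+1$.

**Lemma 5.** *The services in line 6 and the paid penalties that are not stray together cost at most $\sum_t2^{h(t)+1}$. In plain mode no penalty is stray.*

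*Proof.* Take a paid penalty that is not stray, with $\rho,\tau,h$ as above. Choose a step $t\in[r_\rho,\tau]$ of rank $h$, and let $Q,d,S$ be the values computed at $t$.

The request $\rho$ is still pending after step $t$. Hence $\rho\notin S$, and by line 7 it is not cheap at level $h+1$. It is therefore visible at that level. No step in $[r_\rho,\tau]$ has rank above $h$, so $s_{h+1}(t)=s_{h+1}(\tau)<r_\rho$. It follows that $\rho\in Q\subseteq Q_{h+1}(\tau)$.

Since $h(\tau)\le h$, level $h+1$ is not violated at $\tau$. Lemma 4(a) gives $\mathrm{LB}(Q,\tau)\le2^{h+1}$, so $d\ge\tau$. The penalty is thus one of those summed in
$$C(S)+\sum_{\rho'\in Q\setminus S}\pi_{\rho'}(d)=\mathrm{LB}(Q,d)\le2^{h(t)+1}.$$
Charge it to $t$. By this inequality, the budget of $t$ pays for its service in line 6 and for all penalties charged to it.

In plain mode, a stray penalty would have $h=-\infty$. Then $\rho\in Q_\ell(\tau)$ for every $\ell$, and so $\mathrm{LB}(Q_\ell(\tau),\tau)\ge\min\{c_\rho,\pi_\rho(\tau)\}>0$. All sufficiently low levels would be violated at $\tau$, contradicting $h(\tau)=-\infty$. ∎

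**The Key Induction Argument.** A finite measure $\mu$ on the time axis is a *witness* for a block $B$ if
$$\mu\big((s_\ell(t),t]\big)\ge2^\ell\quad\text{whenever a level }\ell\in B\text{ is violated at a step }t.$$
We write $|\mu|$ for its total mass. Let $K_\ell$ be the number of steps whose rank is at least $\ell$ and lies in the same block as $\ell$.

**Lemma 6.** *If $\mu$ is a witness for $B$, then $2^\ell K_\ell\le|\mu|$ for every $\ell\in B$. Moreover, for all $\ell_0\le\ell_1$ in $B$,*
$$\sum_{t:\ \ell_0\le h(t)\le\ell_1}2^{h(t)+1}\le(\ell_1-\ell_0+2)\,|\mu|.\tag{2}$$

*Proof.* For a step $t$ with rank in $B$, let $I(t)=(s_{h(t)}(t),t]$. We first show, by induction over these steps, that
$$\mu(I(t))\ge2^{h(t)}.\tag{3}$$
After line 2 we have $\mu((s_h(t),t])\ge2^h$, because $\mu$ is a witness. We claim that each iteration of line 3 preserves this inequality. If level $h$ is occupied, then $t'=s_h(t)$ is an earlier step of rank $h$, so $\mu(I(t'))\ge2^h$ by induction. The intervals $I(t')$ and $(t',t]$ are disjoint, and both lie in $(s_{h+1}(t),t]$. That interval therefore has mass at least $2^{h+1}$. This proves (3).

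Next fix such a step $t$, and let $m_j$ be the number of steps in $I(t)$ of rank at least $j$. Then $m_{h(t)}=1$. Let $j\in B$ with $j<h(t)$, so that $j+1\in B$. Any two steps of rank $j$ are separated by a step of higher rank. Otherwise level $j$ would be occupied at the later one, and its loop could not stop at $j$. So mapping each step of rank $j$ in $I(t)$ to the next step of higher rank, which is also in $I(t)$, is injective. Hence $m_j\le2m_{j+1}$. With (3), this gives
$$2^\ell m_\ell\le2^{h(t)}\le\mu(I(t))\qquad\text{for all }\ell\in B\text{ with }\ell\le h(t).\tag{4}$$

Now cover the steps counted by $K_\ell$, by repeatedly taking the last uncovered one, $t$, and choosing the interval $I(t)$. The chosen intervals are disjoint. Summing (4) over them gives $2^\ell K_\ell\le|\mu|$.

Finally, $2^{h+1}=2\cdot2^{\ell_0}+\sum_{\ell=\ell_0+1}^{h}2^\ell$ for $h\ge\ell_0$. So the left side of (2) is at most
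$$2\cdot2^{\ell_0}K_{\ell_0}+\sum_{\ell=\ell_0+1}^{\ell_1}2^\ell K_\ell\le(\ell_1-\ell_0+2)\,|\mu|.\qquad∎$$

**The Rest of the Analysis.** In plain mode, the payments of an optimal schedule already form a witness.

**Theorem 2.** *CarryCover in plain mode, with the conversion of Lemma 3, is $(\lceil\lg N\rceil+5)$-competitive on inputs with $N\ge1$ requests. It does not need to know $N$.*

*Proof.* Fix an optimal schedule. Let $\mu$ place the cost of each service at its time, and the value of each paid penalty at its due time. Then $|\mu|=\mathrm{OPT}$, and $\mu$ is a witness by Lemma 4(b).

Put $\ell_1=\lfloor\lg\mathrm{OPT}\rfloor$ and $\ell_0=\ell_1-\lceil\lg N\rceil$. By Lemma 6 no rank exceeds $\ell_1$, and the steps of rank at least $\ell_0$ have total budget at most $(\lceil\lg N\rceil+2)\,\mathrm{OPT}$.

At a step $t$ of finite rank $h$, some level $\ell\le h$ is violated. Then $Q_\ell(t)$ is nonempty, so $(s_h(t),t]$ contains a release time. These intervals are disjoint for distinct steps of rank $h$, so at most $N$ steps have rank $h$. The steps of rank below $\ell_0$ thus have total budget at most
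$$N\sum_{h<\ell_0}2^{h+1}=N2^{\ell_0+1}\le2^{\ell_1+1}\le2\,\mathrm{OPT}.$$

Line 7 does nothing in plain mode. By Lemma 5 the algorithm pays at most $(\lceil\lg N\rceil+4)\,\mathrm{OPT}$, and Lemma 3 adds 1 to the ratio. ∎

For block mode we need two more lemmas, both proved in Section A. The first reflects the fact that each offline payment matters to only about $\lambda/k$ blocks. The second bounds the stray penalties.

**Lemma 7.** *In block mode, there are witnesses $\mu_b$ for the blocks $b\in\mathbb Z$ such that $\sum_b|\mu_b|\le(\lambda/k+4)\,\mathrm{OPT}$.*

**Lemma 8.** *In block mode, the stray penalties total at most $2\,\mathrm{OPT}+2\sum_bu_bK_{bk}$.*

**Theorem 3.** *Suppose that $C$ has width at most $\Delta$, where $\Delta\ge2$ is known. Then CarryCover in block mode, with the conversion of Lemma 3, is $(\lg\Delta+10\sqrt{\lg\Delta}+31)$-competitive. In particular, this holds with $\Delta=n$ for any number of requests from a known universe of $n\ge2$ types.*

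*Proof.* Take the witnesses of Lemma 7 and let $W=\sum_b|\mu_b|$. The cost of the algorithm has three parts.

First, by (2) the steps with rank in block $b$ have total budget at most $(k+1)|\mu_b|$. So the costs covered by Lemma 5 total at most $(k+1)W$.

Second, by the width bound, any set of requests that are cheap in block $b$ costs at most $u_b$. Hence line 7 costs at most $u_b$ at a step with rank in block $b$, unless that rank is the top level $\ell=bk+k-1$. In that case it costs at most $u_{b+1}=2\cdot2^\ell$. By Lemma 6, the total for block $b$ is at most $u_bK_{bk}+2\cdot2^\ell K_\ell\le3|\mu_b|$. So line 7 costs at most $3W$ overall.

Third, by Lemmas 8 and 6, the stray penalties total at most $2\,\mathrm{OPT}+2W$.

The algorithm thus pays at most $(k+6)W+2\,\mathrm{OPT}$. By Lemmas 7 and 3, its ratio is at most
$$(k+6)\Big(\frac\lambda k+4\Big)+3=\lambda+4k+\frac{6\lambda}{k}+27\le\lambda+10\sqrt\lambda+31.\qquad∎$$

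## 4 Conclusion

In the worst case over monotone service costs, the optimal competitive ratio is $(1+o(1))\lg N$ for $N$ requests and $(1+o(1))\lg n$ for a known universe of $n$ types. Both statements hold for deterministic and for randomized algorithms, and for deadlines as well as general waiting costs.

The lower-order terms remain open. The gap is $O(\log\log N)$ for requests and $O(\sqrt{\log n})$ for types, and we do not know whether the square root is necessary. Our lower bound also uses far more covering sets than types, so it does not determine the ratio of set cover with delay as a function of the number of sets.

## A Detailed Proofs

**Proof of Lemma 3.** Subtract $w_\rho(r_\rho)$ from each function $w_\rho$. This lowers the cost of all schedules by the same amount, so it suffices to prove the ratio after the subtraction. Service each request with $c_\rho=0$ on arrival, at no cost, and remove it. By monotonicity this does not raise the optimum. Let $\mathrm{OPT}_0$ be the optimum of the remaining instance.

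Let $\rho$ be the $i$-th remaining request to arrive. Put $m=i(i+1)$, $\varepsilon_\rho=c_\rho/m$, and
$$\tau_j=\max\{t\ge r_\rho: w_\rho(t)\le j\varepsilon_\rho\},\qquad j=1,\dots,m.$$
These maxima exist because $w_\rho$ starts at zero, is non-decreasing and left continuous, and tends to infinity. Give $\rho$ a penalty of value $\varepsilon_\rho$ due at $\tau_j$ for each $j<m$, and an infinite penalty due at $\tau_m$.

Suppose $\rho$ is first serviced at a time $t\le\tau_m$, and exactly $j$ of its penalties are due strictly before $t$. Then it pays $j\varepsilon_\rho$ in the converted instance, and
$$j\varepsilon_\rho\le w_\rho(t)\le(j+1)\varepsilon_\rho.\tag{5}$$

A request serviced after its time $\tau_m$ has waiting cost above $c_\rho$, so it is cheaper to service it alone on arrival. Together with the left side of (5), this shows that the converted optimum is at most $\mathrm{OPT}_0$. By the right side of (5), the true cost of a schedule exceeds its converted cost by at most
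$$\sum_\rho\varepsilon_\rho\le\max_\rho c_\rho\sum_{i\ge1}\frac1{i(i+1)}\le\mathrm{OPT}_0 .$$
So a schedule within a factor $\alpha$ of the converted optimum has true cost at most $(\alpha+1)\,\mathrm{OPT}_0$. ∎

**Proof of Lemma 4.** (a) If $S'$ attains $\mathrm{LB}(Q',t)$, then $S'\cap Q$ is a choice for $\mathrm{LB}(Q,t)$ of no greater value.

(b) Let $S$ be the set of requests of $Q$ that the schedule services at or before $t$. They are all serviced in $(s,t]$. By monotonicity and subadditivity, the services involved cost at least $C(S)$. Each $\rho\in Q\setminus S$ pays $\pi_\rho(t)$ in penalties due in $[r_\rho,t]\subseteq(s,t]$. The sum is at least $\mathrm{LB}(Q,t)$. ∎

**Proof of Lemma 7.** Fix an optimal schedule and define $\mu_b$ as follows.

- A service of a set $S$ that contains a request visible in block $b$ places mass $\min\{C(S),u_{b+1}\}$ at its time.
- A paid penalty of a request visible in block $b$ places its value at its due time.

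Suppose a level $\ell$ of block $b$ is violated at $t$. By Lemma 4(b), applied to $Q_\ell(t)$, the interval $(s_\ell(t),t]$ would have mass above $2^\ell$ if the service costs were not truncated. If some service in this interval is truncated, it alone contributes $u_{b+1}>2^\ell$. So $\mu_b$ is a witness.

For $c>0$, let $\beta(c)$ be the integer with $u_{\beta(c)}<c\le u_{\beta(c)+1}$, and let
$$J(c)=\{b\ge\beta(c): u_b<\Delta c\}.$$
Every $b\in J(c)$ satisfies $u_b<\Delta u_{\beta(c)+1}$, that is, $(b-\beta(c)-1)k<\lambda$. Hence $|J(c)|\le\lambda/k+2$.

A request $\rho$ is visible exactly in the blocks of $J(c_\rho)$. So each paid penalty is counted at most $\lambda/k+2$ times.

Now consider a service of cost $c>0$. Each of its requests has $c_\rho\le c$, so it contributes to $\mu_b$ only if $u_b<\Delta c$. It contributes at most $c$ to each block of $J(c)$. To the blocks below $\beta(c)$ it contributes at most
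$$\sum_{b<\beta(c)}u_{b+1}\le2u_{\beta(c)}<2c.$$
Its total contribution is therefore at most $(\lambda/k+4)c$. Summing over all services and paid penalties proves the lemma. ∎

**Proof of Lemma 8.** Call $b$ the *home* of $\rho$ if $u_b<c_\rho\le u_{b+1}$. A request is visible in its home block, and is expensive exactly in the blocks below it. Consequently, if a request $\rho$ with home $b$ has a stray penalty due at $\tau$, then no step in $[r_\rho,\tau]$ has rank at least $bk$.

Fix $b$, and let $M_b$ be the number of steps of rank at least $bk$. These steps cut the time axis into $M_b+1$ open intervals, which we call gaps. Each interval $[r_\rho,\tau]$ as above lies inside one gap.

Consider the stray penalties in one gap whose requests have home $b$, and let $\tau^*$ be the latest of their due times. All these requests belong to $Q_{bk}(\tau^*)$. Since $h(\tau^*)<bk$, level $bk$ is not violated at $\tau^*$, so
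$$\mathrm{LB}(Q_{bk}(\tau^*),\tau^*)\le u_b.$$
A set attaining this value contains no request with $c_\rho>u_b$. All the penalties under consideration are therefore counted in this value, and they total at most $u_b$.

Let $H$ be the set of homes of all requests. The stray penalties total at most $\sum_{b\in H}u_b(M_b+1)$. The numbers $u_b$ grow by a factor of at least 2, so
$$\sum_{b\in H}u_b\le2\max_\rho c_\rho\le2\,\mathrm{OPT}.$$
Also $M_b=\sum_{b'\ge b}K_{b'k}$, and hence
$$\sum_bu_bM_b=\sum_{b'}K_{b'k}\sum_{b\le b'}u_b\le2\sum_{b'}u_{b'}K_{b'k}.$$
Adding the two bounds completes the proof. ∎
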